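\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\nn}[1]{\|#1\|_{\kappa}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{\textbf{Rate of convergence and its phase transition for birth and death processes on $\Z$ with weakly random intensities}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

We study the exact almost sure rate of convergence $\beta$ of non-homogeneous birth and death processes on $\Z$. The intensities are bounded above and below, are state-independent on each side of a finite set, pull towards the origin on average, and are drawn independently from the same law in each unit period. Each half-line alone converges at a rate $\beta_\pm$ fixed by its mean intensities. We show that $\beta\le\min(\beta_+,\beta_-)$ and that noise can make this inequality strict.

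We then determine the loss for perturbations of size $\eps\to0$ of a periodic process which satisfies a transience condition. The condition holds for every stable double-ended queue with constant intensities. Let $h=|\beta_+-\beta_-|/s^2$, where $s^2$ is an explicit variance assumed to be of order $\eps^2$. For fixed $h>1/3$ the loss is exactly zero when $\eps$ is small. For fixed $h<1/3$ it is $\eps^{2+4h/(1-3h)+o(1)}$, and for $h=0$ it is asymptotic to $s^2/(4\log(1/\eps))$. Two queueing examples are worked out.

\section{Introduction}

This paper deals with a particle which moves on the integers by unit steps. When its position is $X(t)=k$, it jumps to the right with intensity $\lambda_k(t)$ and to the left with intensity $\mu_k(t)$. Thus $X(t)$ is a non-homogeneous birth and death process (BDP) on $\Z$. We are interested in the exponential rate $\beta$ at which its distribution forgets the initial state. This rate governs how long the forward equations must be integrated before the limiting regime appears.

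The standard example is Kendall's taxi stand, or double-ended queue \cite{Ken}. Positive values of $X(t)$ count waiting passengers and negative values count waiting taxis. The stand is kept stable by sending taxis more often while passengers wait. It therefore consists of two $M_t/M_t/1$ queues joined at the origin.

For a single such queue, with mean arrival and service intensities $\bar a<\bar b$, the logarithmic norm method gives the rate $(\sqrt{\bar b}-\sqrt{\bar a})^2$; see \cite{Z95,GZ}. Only the means enter. Satin, Razumchik, Zeifman and Kovalev \cite{SRZK} extended the method to $\Z$ and observed that their bounds lose nothing in the passage from the half-line to the line. These bounds depend on a sequence of weights which has to be guessed, and they are one-sided. It is thus natural to ask for the true rate on $\Z$, and whether it is simply the smaller of the two half-line rates $\beta_\pm$.

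We consider intensities which are state-independent on each side of a finite set, as in both examples of \cite{SRZK}. They are bounded above and below, and their profiles over successive periods are independent and identically distributed (i.i.d.). This covers periodic intensities as well as random day-to-day variation (cf.\ \cite{HLM}).

The paper has two aims. The first is to show that $\beta$ exists, that $\beta\le\min(\beta_+,\beta_-)$, and that the inequality is strict if $\beta_+=\beta_-$ and a certain variance $s^2$ is positive (Theorem~\ref{t1}). The second is to compute the loss for small perturbations of a periodic process, under the transience condition \eqref{trans} below (Theorem~\ref{t2}). Small periodic perturbations cause no loss. For random ones, of size $\eps$ and with $s$ of order $\eps$, there is a phase transition in $h=|\beta_+-\beta_-|/s^2$. For fixed $h$ and $\eps\to0$,
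$$
\min(\beta_+,\beta_-)-\beta=
\begin{cases}
(1+o(1))\,\dfrac{s^2}{4\log(1/\eps)}, & h=0,\\[2mm]
\eps^{\,2+\frac{4h}{1-3h}+o(1)}, & 0<h<1/3,\\[1mm]
0\ \text{ for all small }\eps, & h>1/3.
\end{cases}
$$
Noise counts as small if either its amplitude or its correlation time is small. For fixed $h$, every fixed sequence of weights misses the true rate by at least a constant times $\eps$ (Corollary~\ref{c1}).

We start from the transformation used in \cite{Z95,SRZK} and identify the loss with the free energy of a model of copolymer type \cite{GHLO,BdH}. In the usual normalization of that model, $h=1/3$ is the critical slope $2/3$ predicted by Monthus \cite{Mon}. Bodineau and Giacomin \cite{BG} proved it to be a lower bound, but for the standard copolymer it is not the true value \cite{BdHO}. For a repulsive interface, Toninelli \cite{T08} proved that the slope is less than $1$, and that Monthus's value is correct if the repulsion is strong enough. In our problem the repulsion may be arbitrarily weak. Moreover, the noise also acts on the steps of the underlying walk, which in general changes its return exponent \cite{MM}. These results therefore do not apply, but we use the rare stretches of \cite{BG} and the fractional moments and coarse graining of \cite{T08,T09}. The inverse logarithm at $h=0$ has a counterpart in the random field Ising chain \cite{DH,GG}, and our comparison with an optimal sequence of switches follows the picture of that chain in \cite{FLM}.

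Throughout, $\|\cdot\|$ is the $l_1$-norm. The letters $c$ and $C$ denote positive constants which may change from line to line and do not depend on time or on $\eps$.

\section{Preliminaries}

Fix $\Lambda>1$ and an integer $L\ge1$. The intensities are measurable and satisfy
\begin{equation}\label{a1}
\Lambda^{-1}\le\lambda_k(t),\mu_k(t)\le\Lambda,\qquad
(\lambda_k,\mu_k)=
\begin{cases}(a_+,b_+),&k\ge L,\\ (b_-,a_-),&k\le-L.\end{cases}
\end{equation}
So $a_\pm(t)$ are the outward and $b_\pm(t)$ the inward intensities. We assume that the profiles of the whole family of intensities over the periods $[n-1,n)$, $n\in\Z$, are i.i.d. Any dependence within a period is allowed. The symbols $\PP$ and $\E$ refer to the intensities. Given the intensities, $X(t)$ is a BDP with law $\Pr$ and distribution $\vp(t)$. We assume that
\begin{equation}\label{a2}
\bar a_\pm:=\E\int_0^1a_\pm\,dt\ <\ \bar b_\pm:=\E\int_0^1b_\pm\,dt .
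\end{equation}
Put
$$
z_\pm=\sqrt{\bar b_\pm/\bar a_\pm},\qquad
\beta_\pm=\Big(\sqrt{\bar b_\pm}-\sqrt{\bar a_\pm}\Big)^2,
$$
$$
V_\pm(t)=a_\pm(t)(1-z_\pm)+b_\pm(t)(1-1/z_\pm).
$$
Then $\E\int_0^1V_\pm\,dt=\beta_\pm$. Reflecting $\Z$ if necessary, we take $\beta_+\le\beta_-$. Define
$$
Y_n=\int_{n-1}^n(V_+-V_-)\,dt,\qquad S_n=Y_1+\dots+Y_n,
$$
$$
\Delta=\beta_--\beta_+=-\E Y_1,\qquad s^2=\mathsf{Var}\,Y_1 .
$$

Let $\vp^*(t)$ and $\vp^{**}(t)$ correspond to initial states $i>j$, and let $u_k=\sum_{m>k}(p_m^*-p_m^{**})$. The forward equations give
$$
u_k'=\lambda_ku_{k-1}-(\lambda_k+\mu_{k+1})u_k+\mu_{k+1}u_{k+1},
$$
and $u(0)$ is the indicator of $\{j,\dots,i-1\}$. Hence $u\ge0$ and
\begin{equation}\label{tv}
2u_0(t)\le\|\vp^*(t)-\vp^{**}(t)\|\le2\sum_ku_k(t).
\end{equation}
For positive weights $d_k$ with bounded ratios $d_{k\pm1}/d_k$,
\begin{equation}\label{lognorm}
\frac{d}{dt}\sum_kd_ku_k=-\sum_k\beta_k(t)d_ku_k,\qquad
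\beta_k=\lambda_k+\mu_{k+1}-\frac{d_{k+1}}{d_k}\lambda_{k+1}-\frac{d_{k-1}}{d_k}\mu_k .
\end{equation}
If $\inf_kd_k>0$, this guarantees the rate $\beta[d]=\E\int_0^1\inf_k\beta_k(t)\,dt$. Up to indexing, this is \cite[Theorem~1]{SRZK}.

Now take $d_k=z_+^k$ for $k\ge0$ and $d_k=z_-^{-k}$ for $k\le0$. The row vector with entries $v_k=d_ku_k\exp\int_0^tV_+$ solves $v'=vH(t)$, where $H$ is tridiagonal:
$$
H(k,k+1)=\frac{d_{k+1}}{d_k}\lambda_{k+1},\quad
H(k,k-1)=\frac{d_{k-1}}{d_k}\mu_k,\quad
H(k,k)=V_+-\lambda_k-\mu_{k+1}.
$$
Let $M_n$ be the Cauchy operator of the $n$th period, so that $v(n)=v(n-1)M_n$.

The entry $M_n(k,j)$ is the total weight of the nearest-neighbour paths from $k$ to $j$. A path is weighted by the off-diagonal entries of $H$ at its jumps and by the exponential of the integral of the diagonal entries along it; the jump times are integrated out. Paths with $m$ jumps from a given state have total weight at most $C^{m+1}/m!$. Any prescribed sequence of $m$ jumps has weight at least $c^{m+1}/m!$.

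For $k>L$, the $k$th row of $H$ is that of the generator of a walk with outward intensity $a_+z_+$ and inward intensity $b_+/z_+$. For $k<-L$ it is that of the walk with intensities $a_-z_-$ and $b_-/z_-$, with $V_+-V_-$ added on the diagonal. Both intensities of each walk have the same mean $\nu_\pm=(\bar a_\pm\bar b_\pm)^{1/2}$. Consequently
\begin{equation}\label{split}
M_n=N_n+P_n^++e^{Y_n}P_n^-.
\end{equation}
Here $P_n^\pm$ is the transition matrix of the corresponding walk killed on leaving $\{\pm k>L\}$, extended by zero, and $N_n$ collects the paths which meet $[-L,L]$. Such a path makes at least $|k|+|j|-2L$ jumps. So for every $A>0$,
\begin{equation}\label{N}
N_n(k,j)\le C_Ae^{-A(|k|+|j|)},\qquad\text{while}\quad N_n(k,j)\ge c\ \text{ for }|k|,|j|\le L+1 .
\end{equation}
Put
$$
Z_{m,n}=(M_{m+1}\cdots M_n)(0,0),\qquad
Q^\pm_{m,n}=(P^\pm_{m+1}\cdots P^\pm_n)\big(\pm(L+1),\pm(L+1)\big).
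$$
Call an interval $[m,n]$ \emph{$\eta$-regular} if, for both signs and all integers $m\le i<j\le n$,
$$
\Big|\int_i^j(a_\pm-\bar a_\pm)\,dt\Big|+\Big|\int_i^j(b_\pm-\bar b_\pm)\,dt\Big|\le\eta\sqrt{j-i}.
$$

\begin{lemma}\label{l1}
The following estimates hold, with constants depending only on $\Lambda$, and in (c) also on $\delta$.

(a) $\E(P_1^\pm\cdots P_n^\pm)(k,j)\le Ce^{C(|k|+|j|)}n^{-3/2}$. This remains true if $z_\pm$ are kept fixed and the periods are given any other i.i.d.\ law satisfying \eqref{a1}.

(b) $\E\log Q^\pm_{0,n}\ge-Cn^{2/5}$.

(c) For every $\delta>0$ there is $\eta>0$ such that $Q^\pm_{m,n}\ge c(n-m)^{-3/2-\delta}$ whenever $[m,n]$ is $\eta$-regular.
\end{lemma}

\begin{proof}
We omit the sign and measure positions by the distance from the killing point.

(a) Let $\xi$ be the walk without killing, started at $0$. Average over both the walk and the intensities. The increments over periods are then i.i.d., and each equals $1$ with probability at least $c$. Given the intensities, $\xi_m$ is a difference of independent Poisson variables with parameters at least $cm$. So $\xi_m$ takes any given value with probability at most $Cm^{-1/2}$.

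We use a form of the cycle lemma \cite{DM}: if $m$ integers have sum $y>0$, then at most $y$ of their cyclic shifts have all partial sums positive. Indeed, extend the partial sums by $\xi_{i+m}=\xi_i+y$. The shift by $i$ has the property exactly when $\xi_j>\xi_i$ for all $j>i$. Such indices $i_1<\dots<i_p<i_1+m$ satisfy $\xi_{i_1}<\dots<\xi_{i_p}<\xi_{i_1}+y$, whence $p\le y$.

By cyclic invariance, the event $\{\xi_1,\dots,\xi_m>0,\ \xi_m=y\}$ has probability at most $Cym^{-3/2}$. Take $m=n+x$ and require the first $x$ increments to equal $1$. It follows that the killed walk goes from $x$ to $y$ in $n$ periods with averaged probability at most $Cc^{-x}yn^{-3/2}$.

(b) Always $Q_{0,n}\ge e^{-Cn}$, so we may take $n$ large. Divide $[1,n-1]$ into intervals with integer ends and lengths between $n^{2/3}$ and $3n^{2/3}$. Integrate either intensity of the walk from the left end of an interval to any point of it. By Hoeffding's inequality, with probability at least $1-Cn\exp(-cn^{1/30})$ all these integrals are within $n^{0.35}$ of $\nu$ times the elapsed time.

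Work on this event. Let $x,y$ be the two integrals over a whole interval. The increment of $\xi$ over that interval is zero with probability
$$
e^{-x-y}I_0(2\sqrt{xy})\ge c(xy)^{-1/4}e^{-(\sqrt x-\sqrt y)^2}\ge\exp(-Cn^{1/30}),
$$
where $I_0$ is the modified Bessel function. Let $w=\lceil n^{0.38}\rceil$. By the exponential martingale inequality, the walk moves a distance $w$ during the interval with probability at most $2\exp(-cw^2n^{-2/3})$, which is much smaller.

Let the walk climb $w$ steps in the first period, be back at that level at the end of every interval without being killed, and descend in the last period. This gives
$$
\log Q_{0,n}\ge-C(w\log w+n^{1/3+1/30})\ge-Cn^{2/5}.
$$
The exceptional event contributes $o(1)$ to the expectation.

(c) Brownian motion with variance $2\nu$ per unit time, killed at $0$, has transition density at least $cxyt^{-3/2}$ for $x,y\le2\sqrt t$. This follows from the reflection principle. Fix an integer $R\ge2$ and write $J_\rho=[\rho,2\rho]$. We claim that for $\rho\ge\rho_0(R)$ and $\eta\le\eta(R)$ the killed walk makes the following moves, from any starting point and at any time within the regular interval:
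\begin{itemize}
\item from $J_\rho$ to $J_{R\rho}$ in time $R^2\rho^2$, with probability at least $c_1R^{-1}$;
\item from $J_{R\rho}$ to $J_\rho$ in time $R^2\rho^2$, with probability at least $c_1R^{-2}$;
\item from $J_\rho$ to $J_\rho$ in any given time in $[\rho^2,5R^2\rho^2]$, with probability at least $c_1R^{-3}$.
\end{itemize}
Here $c_1\in(0,1)$ does not depend on $R$.

For Brownian motion these bounds hold with $2c_1$, by the density estimate. If the claim failed, it would fail along a sequence with $\rho\to\infty$ and $\eta\to0$. Pass to a subsequence along which $\nu$ and the rescaled starting point and duration converge. Rescale space by $\rho$ and time by $\rho^2$. By regularity the drift tends uniformly to zero and the variance tends to $2\nu t$. So the walk converges to Brownian motion. Staying positive and ending in the interior of an interval is an open condition, and we obtain a contradiction.

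Take an integer $\rho_0\ge2$ as above, and put $\rho_i=R^i\rho_0$ and $t=n-m$. The case $t<5\rho_0^2$ is trivial. Otherwise let $q$ be maximal with $5\rho_q^2\le t$. Use the first and last periods to pass between $1$ and $J_{\rho_0}$. Use $q$ moves to go up to $J_{\rho_q}$ and $q$ moves to come down. All this takes time at most $4\rho_q^2$. The remaining time lies in $[\rho_q^2,5R^2\rho_q^2]$ and is spent on one move from $J_{\rho_q}$ to itself. Thus
$$
Q_{m,n}\ge c(R)\,(c_1^2R^{-3})^q,\qquad R^q\le\sqrt t.
$$
It remains to choose $R$ so that $c_1^2\ge R^{-2\delta}$.
\end{proof}

For the $M_t/M_t/1$ queue with intensities $a_+,b_+$, the same transformation leaves only the killed walk. By Kingman's theorem \cite{Kin} and Lemma~\ref{l1}(b), $n^{-1}\log Q^+_{0,n}\to0$ almost surely. Hence, by \eqref{tv}, the exact rate of that queue is $\beta_+$, whatever the size of the noise. The same applies to $\beta_-$.

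\section{Basic estimates}

\begin{theorem}\label{t1}
Let the periods be i.i.d.\ and let \eqref{a1}, \eqref{a2} hold. For any two different initial states, almost surely
\begin{equation}\label{F}
\beta:=-\lim_{t\to\infty}\frac1t\log\|\vp^*(t)-\vp^{**}(t)\|=\beta_+-F,\qquad
F=\sup_{n\ge1}\frac{\E\log Z_{0,n}}n\ge0 .
\end{equation}
Moreover, for every $s_0>0$ there is $\Delta_0=\Delta_0(\Lambda,L,s_0)>0$ such that $\beta<\beta_+=\min(\beta_+,\beta_-)$ whenever $s\ge s_0$ and $\Delta\le\Delta_0$.
\end{theorem}

\begin{proof}
The array $\log Z_{m,n}$ is superadditive and $|\log Z_{m,n}|\le C(n-m)$. By Kingman's theorem, $n^{-1}\log Z_{m,n}\to F$ almost surely and in mean, for each fixed $m$.

Keep only the paths which spend all periods but the first and the last on one half-line. By \eqref{N},
$$
Z_{-1,n+1}\ge c\max(Q^+_{0,n},\,e^{S_n}Q^-_{0,n})\ge c\,Q^+_{0,n}Q^-_{0,n}\,e^{\max(S_n,0)}.
$$
Lemma~\ref{l1}(b) gives
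\begin{equation}\label{im}
(n+2)F\ge\E\max(S_n,0)-Cn^{2/5}.
\end{equation}
Hence $F\ge0$. For any random variable $\zeta$, H\"older's inequality gives
\begin{equation}\label{hol}
\E|\zeta|\ge(\E\zeta^2)^{3/2}(\E\zeta^4)^{-1/2}.
\end{equation}
Applying this to $S_n+n\Delta$, we get $\E\max(S_n,0)\ge cs_0^3\sqrt n-n\Delta$ when $s\ge s_0$. Choose first $n$ large and then $\Delta_0$ small. The right side of \eqref{im} is then positive, so $F>0$.

It remains to identify the limit. Integer times suffice, since $H$ is bounded and has non-negative off-diagonal entries. From below, $v_0(n)\ge cZ_{1,n}$.

From above, $v(0)\le CM_0(0,\cdot)$ entrywise. Split the paths in $(M_0\cdots M_n)(0,\cdot)$ according to the last period $m$ in which they meet $[-L,L]$. We have
$$
\sum_jN_m(k,j)\le C(M_mM_{m+1})(k,0).
$$
Indeed, stop a path at its first visit to $[-L,L]$. Its continuations to the end of the period weigh at most $C$. Its continuations which end at $0$ one period later weigh at least $c$. Therefore
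$$
\sum_kv_k(n)\le C\sum_{m=0}^nZ_{-1,m+1}\max(1,e^{S_n-S_m}).
$$
Since $\E Y_1\le0$, the strong law gives $\max_{m\le n}(S_n-S_m)=o(n)$. As $F\ge0$, the right side is at most $e^{nF+o(n)}$. Now \eqref{F} follows from \eqref{tv}, from $d_k\ge d_0=1$ and from $n^{-1}\int_0^nV_+\,dt\to\beta_+$.
\end{proof}

We turn to the size of the loss $F$. Fix a \emph{reference process} $X^\circ$ with non-random $1$-periodic intensities satisfying \eqref{a1} and \eqref{a2}. All its characteristics carry the mark $\circ$. We impose the \emph{transience condition}
\begin{equation}\label{trans}
\sum_{n\ge0}e^{n\min(\beta^\circ_+,\beta^\circ_-)}
\Big(\Pr\{X^\circ(n)>0\mid X^\circ(0)=1\}-\Pr\{X^\circ(n)>0\mid X^\circ(0)=0\}\Big)<\infty .
\end{equation}
It says that the matrix $M^\circ$ has a finite Green function. In Section~4 we verify it for all stable double-ended queues with constant intensities.

Intensities as in Section~2, with the same $\Lambda$ and $L$, form an \emph{$\eps$-perturbation} of the reference process if
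$$
\E\exp(D^2/\eps^2)\le2,\qquad
D=\sup_{k\in\Z,\ 0\le t\le1}\left(\Big|\int_0^t(\lambda_k-\lambda_k^\circ)\Big|+\Big|\int_0^t(\mu_k-\mu_k^\circ)\Big|\right).
$$
The quantities $\beta_\pm$, $\Delta$ and $s$ always refer to the perturbed intensities.

\begin{theorem}\label{t2}
Let the reference process satisfy \eqref{trans}, and consider any family of its $\eps$-perturbations with $\eps\to0$. Put $\Gamma=\log(1/\eps)$.

(i) If $\E e^{Y_1}\le1$, in particular if the perturbed intensities are non-random and $1$-periodic, then $\beta=\beta_+$ for all small $\eps$.

\noindent Assume now that $s\ge c_0\eps$ for a constant $c_0>0$, and put $h=\Delta/s^2$.

(ii) If $\liminf h>1/3$, then $\beta=\beta_+$ for all small $\eps$.

(iii) If $h\to h_0\in[0,1/3)$, then
$$
\beta_+-\beta=\eps^{\,2+\frac{4h_0}{1-3h_0}+o(1)}.
$$

(iv) If $h\Gamma$ is bounded, then
$$
\beta_+-\beta=(1+o(1))\,\frac{\Delta}{\eps^{-4h}-1},
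$$
where the fraction is read as $s^2/(4\Gamma)$ when $\Delta=0$.
\end{theorem}

\begin{proof}
By \eqref{split}, a path collects the increments of $S$ while it is on the left half-line. We shall see that each lasting change of side costs a factor $\eps$, and that a stay of length $r\eps^{-2}$ costs a further factor of about $r^{-3/2}$. The theorem results from balancing these gains and costs.

\medskip
\emph{Step 1. Consequences of the assumptions.}
The variable $Y_1$ is a linear combination, with bounded coefficients, of the integrals of $a_\pm$ and $b_\pm$. So $|Y_1+\Delta|\le C(D+\eps)$, and $(Y_1+\Delta)/\eps$ is sub-Gaussian uniformly in $\eps$. In particular $s\le C\eps$ and
\begin{equation}\label{mgf}
\log\E e^{\theta Y_1}=-\theta\Delta+\tfrac12\theta^2s^2+O(\eps^3),\qquad|\theta|\le1 .
\end{equation}

As $\eps\to0$ we have $z_\pm\to z_\pm^\circ$ and $\beta_\pm\to\beta_\pm^\circ$. Also $\int_0^t(H-H^\circ)\to0$ in probability, in operator norm and uniformly in $t\le1$. Integration by parts in Duhamel's formula gives $M_1\to M^\circ$ and $P_1^\pm\to P^{\pm\circ}$. Since $Y_1\to Y^\circ$, also $N_1\to N^\circ$. These convergences are in probability, and all the operators are uniformly bounded.

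Let $\mathcal G=\sum_{n\ge0}(M^\circ)^n$. Condition \eqref{trans} states that $\mathcal G(0,0)<\infty$. Since $M^\circ(k,k\pm1)\ge c$, we have $c^{|k|+|j|}\mathcal G(k,j)\le\mathcal G(0,0)$. Thus
\begin{equation}\label{green}
\mathcal G(k,j)\le Ce^{C(|k|+|j|)}.
\end{equation}
This also shows that \eqref{trans} is unaffected by reflecting $\Z$.

Choose $\kappa$ exceeding by at least $1$ the constants in the exponents of \eqref{green} and Lemma~\ref{l1}(a). Set
$$
\nn T=\sum_{k,j}|T(k,j)|\,e^{\kappa(|j|-|k|)}.
$$
This norm is submultiplicative, is additive on non-negative matrices, and dominates $|T(0,0)|$.

\medskip
\emph{Step 2. Averaged weights, and proof of (i).}
Using \eqref{split}, expand $M_{m+1}\cdots M_n$ into words in the letters $0,+,-$. They stand for $N_i$, $P_i^+$ and $e^{Y_i}P_i^-$. In a non-zero word the letters $+$ and $-$ are never adjacent. Put $\ell=\lceil\eps^{-2}\rceil$. A maximal run of equal signs is \emph{long} if it has at least $\ell$ letters. Define:
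\begin{itemize}
\item $A_{m,n}$, the sum of all words ending in $0$;
\item $A^+_{m,n}$, the sum of those among them with no long run of $-$;
\item $A^-_{m,n}$, the sum of those among them with no long run of $+$, multiplied by $e^{-(S_n-S_m)}$.
\end{itemize}
Let $\E_\theta$ denote expectation when the law of each period is tilted by $e^{\theta Y_i}/\E e^{\theta Y_i}$. We claim that for fixed $\theta\in[0,1]$, all small $\eps$ and all $n\ge1$,
\begin{align}
\nn{\E A_{0,n}}&\le Cn^{-3/2}&&\text{if }\E e^{Y_1}\le1,\label{s0}\\
\nn{\E A^+_{0,n}}+\nn{\E_\theta A^-_{0,n}}&\le Cn^{-3/2}&&\text{if }\Delta=O(\eps^2).\label{s1}
\end{align}

We treat the three sums together. A \emph{piece} is a run of equal signs, possibly empty, followed by one $0$. Every non-zero word ending in $0$ splits uniquely into pieces, and the restrictions on long runs concern each piece separately. Let $T_j$ be the expected sum of the admissible pieces with $j$ letters, with the normalization and the law appropriate to the case.

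A run of $-$ in $A$ or $A^+$ carries a factor $e^{Y_i}$ per letter. A run of $+$ in $A^-$ carries $e^{-Y_i}$ per letter. Absorb these factors into the law of the periods. This yields another i.i.d.\ law and the constant $(\E e^{Y_1})^{j-1}$ or $(\E_\theta e^{-Y_1})^{j-1}$. In \eqref{s0} the constant is at most $1$. In \eqref{s1} it is bounded by \eqref{mgf}, because then $j\le\ell$. Lemma~\ref{l1}(a) and \eqref{N} now give
$$
T_j(k,k')\le Cj^{-3/2}e^{(\kappa-1)|k|-(\kappa+1)|k'|},\qquad\nn{T_j}\le Cj^{-3/2}.
$$

For fixed $j$, Step 1 shows that $T_j$ converges entrywise to $T_j^\circ$, the sum of all pieces of the reference process with $j$ letters. In the case of $A^-$ we use here that $\Delta\to0$ forces $Y^\circ=0$. By dominated convergence, $T=\sum_jT_j$ tends to $T^\circ=\sum_jT_j^\circ$ in the norm $\nn\cdot$. By \eqref{green} and \eqref{N},
$$
\sum_{m\ge1}\nn{(T^\circ)^m}=\nn{\mathcal GN^\circ}<\infty .
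$$
So some fixed power of $T^\circ$ has norm below $1/4$, and the same power of $T$ has norm below $1/2$ for small $\eps$. Hence $\nn{T^m}\le C\rho^m$ for all $m\ge1$, with a fixed $\rho<1$.

A word with $n$ letters and $m$ pieces has a piece with at least $n/m$ letters. Sum over the position of this piece and over the lengths of the others. The norm to be estimated is at most
$$
C\sum_{m\ge1}m\,(n/m)^{-3/2}\rho^{m-1}\le Cn^{-3/2}.
$$
This proves \eqref{s0} and \eqref{s1}.

Since $Z_{0,n}=A_{0,n}(0,0)$, Jensen's inequality and \eqref{s0} give $F\le0$. This proves (i).

Assume from now on that $s\ge c_0\eps$. If $h\ge1$ and $\eps$ is small, then $\E e^{Y_1}\le1$ by \eqref{mgf}, and (i) applies. We may thus suppose that $h\le1$, so that $\Delta=O(\eps^2)$.

A word contributing to $Z_{0,n}$ begins and ends with $0$. Cut it just before its first long run of $-$, then just before the next long run of $+$, and so on alternately. This gives
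\begin{equation}\label{dec}
Z_{0,n}\le\sum_\tau e^{G_\tau}A_\tau .
\end{equation}
The sum is over all $q\ge1$ and all $\tau=(0=t_0<t_1<\dots<t_q=n)$ with $t_i-t_{i-1}\ge\ell$ for $i\ge2$, and
$$
G_\tau=\sum_{i\text{ even}}(S_{t_i}-S_{t_{i-1}}),\qquad
A_\tau=(A^+_{t_0,t_1}A^-_{t_1,t_2}A^+_{t_2,t_3}\cdots)(0,0).
$$

\medskip
\emph{Step 3. Proof of (ii), and the upper bound in (iii) for $h_0>0$.}
Fix $\theta\in(0,1)$ with $\theta<2\liminf h$. By \eqref{mgf},
\begin{equation}\label{neg}
\E e^{\theta Y_1}\le e^{-c\eps^2}.
\end{equation}
Take $n$ divisible by $\ell$, and divide time into blocks $((j-1)\ell,j\ell]$. The times $t_1,\dots,t_q$ lie in distinct blocks, with numbers $j_1<\dots<j_q=n/\ell$. Put $j_0=0$, $r_i=j_i-j_{i-1}$ and $\mathbf r=(r_1,\dots,r_q)$. Let $Z_{\mathbf r}$ be the part of the sum \eqref{dec} with a given $\mathbf r$. Let $G_{\mathbf r}$ be the largest $G_\tau$ in this part.

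Then $Z_{\mathbf r}\le e^{(1-\theta)G_{\mathbf r}}\sum_\tau e^{\theta G_\tau}A_\tau$, with the sum restricted to the same part. H\"older's inequality gives
\begin{equation}\label{frac}
\E Z_{\mathbf r}^\theta\le\big(\E e^{\theta G_{\mathbf r}}\big)^{1-\theta}
\Big(\sum_\tau\E\big[e^{\theta G_\tau}A_\tau\big]\Big)^\theta .
\end{equation}

The variable $G_{\mathbf r}$ is at most the sum of the oscillations of $S$ over the blocks $j_1,\dots,j_q$, plus the increments of $S$ over a fixed set of other blocks. These terms are independent. Each oscillation has a bounded exponential moment, by Doob's inequality, because $\ell\eps^2$ and $\ell\Delta$ are bounded. Together with \eqref{neg}, this gives $\E e^{\theta G_{\mathbf r}}\le C^q$.

By independence, \eqref{s1} and \eqref{neg},
$$
\E\big[e^{\theta G_\tau}A_\tau\big]\le\prod_{i=1}^qC(t_i-t_{i-1})^{-3/2}\prod_{i\text{ even}}e^{-c\eps^2(t_i-t_{i-1})}.
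$$
For $i\ge2$ we have $t_i-t_{i-1}\ge r_i\ell/2$, and $t_i$ takes at most $\ell$ values. Summation over $t_i$ therefore turns the $i$th factor of the first product into at most $C\eps r_i^{-3/2}$. Summation over $t_1$ gives at most $Cr_1^{-3/2}$. So \eqref{frac} yields
$$
\E Z_{\mathbf r}^\theta\le C^q\eps^{\theta(q-1)}\prod_{i=1}^qr_i^{-3\theta/2}\prod_{i\text{ even}}e^{-cr_i}.
$$

For $f\ge0$ put $\sigma(f)=\sum_{r\ge1}r^{-3\theta/2}e^{-\theta fr}$. Use $Z_{0,n}^\theta\le\sum_{\mathbf r}Z_{\mathbf r}^\theta$ and $\sum_ir_i=n/\ell$, and then drop the constraint on $\sum_ir_i$. We obtain
$$
e^{-\theta fn/\ell}\,\E Z_{0,n}^\theta\le\eps^{-\theta}\sum_{q\ge1}(C\eps^\theta)^q\sigma(f)^{\lceil q/2\rceil}.
$$
The right side does not depend on $n$ and is finite if $C^2\eps^{2\theta}\sigma(f)<1$. In that case Jensen's inequality gives $F\le f/\ell\le f\eps^2$.

In case (ii) we can take $\theta>2/3$. Then $\sigma(0)<\infty$, so $f=0$ is allowed for small $\eps$, and $F=0$.

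In case (iii) with $h_0>0$, we have $\theta<2/3$ and $\sigma(f)\le Cf^{-(1-3\theta/2)}$. So a large constant multiple of $\eps^{2\theta/(1-3\theta/2)}$ is an allowed value of $f$. Letting $\theta\uparrow2h_0$ gives the upper bound in (iii).

\medskip
\emph{Step 4. The remaining upper bounds.}
For $K>0$ let
$$
U_n(K)=\max\sum_{i=1}^p(S_{y_i}-S_{x_i}-K),
$$
where the maximum is over $p\ge0$ and integers $0\le x_1\le y_1\le x_2\le\dots\le y_p\le n$. This is the upward truncated variation of $S$ (see \cite{Loc} for the Brownian case). We claim that if $K\to\infty$ and $hK$ is bounded, then uniformly in $n$
\begin{equation}\label{dam}
\E U_n(K)=(1+o(1))\,n\Phi(K)+O(K),\qquad\Phi(K)=\frac{\Delta}{e^{2hK}-1}.
\end{equation}
For $\Delta=0$ we read $\Phi(K)=s^2/(2K)$.

To prove this, put $W_n=\max_{0\le x\le n}(U_x+S_n-S_x)-U_n$. Distinguishing whether the last interval ends at $n$, we find
$$
U_n-U_{n-1}=\alpha_n,\qquad W_n=W_{n-1}+Y_n-\alpha_n+\gamma_n,\qquad W_0=0,
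$$
where $\alpha_n=\max(W_{n-1}+Y_n-K,0)$ and $\gamma_n=\max(-W_{n-1}-Y_n,0)$. Thus $W_n\in[0,K]$ is the content of a dam of capacity $K$, and $U_n$ is its total overflow.

Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and $\varphi''(y)=e^{2hy}$. Then $\varphi''-2h\varphi'=1$, and $\varphi''$, $\varphi'''$ are bounded within any fixed distance of $[0,K]$. The $Y_i$ are uniformly bounded, so Taylor's formula gives, uniformly in $y\in[0,K]$,
$$
\E\varphi(y+Y_1)-\varphi(y)=\tfrac12s^2+O(\eps^3).
$$
Also
$$
\varphi(W_{i-1}+Y_i)-\varphi(W_i)=\varphi'(K)\alpha_i+O(\alpha_i^2+\gamma_i^2).
$$
Since $\alpha_i+\gamma_i\le|Y_i|$ and $\E Y_i^4=O(\eps^4)$, splitting at $|Y_i|=\sqrt\eps$ gives
$$
\E(\alpha_i^2+\gamma_i^2)\le\sqrt\eps\,\E(\alpha_i+\gamma_i)+O(\eps^3).
$$
Finally, $\sum_{i\le n}\E\gamma_i\le\E U_n+n\Delta+K$ and $0\le\varphi(W_n)\le K\varphi'(K)$. Summation over $i\le n$ now yields
$$
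(1+o(1))\,ns^2/2=(\varphi'(K)+o(1))\,\E U_n+O(K\varphi'(K)).
$$
As $\varphi'(K)\ge K$ and $s^2/(2\varphi'(K))=\Phi(K)$, this is \eqref{dam}.

In \eqref{dec} we have $G_\tau\le U_n(K)+Kq/2$. By \eqref{s1} with $\theta=0$, and because $\sum_{t\ge\ell}t^{-3/2}\le C\eps$,
$$
\E\big[e^{-U_n(K)}Z_{0,n}\big]\le\eps^{-1}\sum_{q\ge1}\big(C\eps e^{K/2}\big)^q .
$$
Take $K=2\Gamma-C_1$ with a large constant $C_1$. The series then converges, and Jensen's inequality gives
$$
F\le\limsup_{n\to\infty}n^{-1}\E U_n(2\Gamma-C_1).
$$
In case (iv), \eqref{dam} gives $F\le(1+o(1))\Phi(2\Gamma)$, which is the required upper bound.

Replacing $Y_i$ by $Y_i+\Delta$ can only increase $U_n$. The proof of \eqref{dam} applies to these centred variables, and gives $F\le(1+o(1))s^2/(4\Gamma)$. This covers the upper bound in (iii) for $h_0=0$.

\medskip
\emph{Step 5. A lower bound for $Z_{0,n}$.}
Fix $\delta\in(0,1/4)$ and take $\eta$ from Lemma~\ref{l1}(c). Let $n$ be at most a fixed power of $1/\eps$. Call the intensities \emph{good} if $[0,n]$ is $\eta$-regular and
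\begin{equation}\label{osc}
|S_t-S_{t'}|\le\Gamma^{2/3}\qquad\text{for all integers }t,t'\in[0,n]\text{ with }|t-t'|\le3\ell .
\end{equation}
By the sub-Gaussian tail bound, this fails with probability at most
$$
Cn^2\big(e^{-c\eta^2/\eps^2}+e^{-c\Gamma^{4/3}}\big),
$$
which is smaller than any power of $\eps$. Since $|\log Z_{0,n}|$ and $U_n$ are at most $Cn$, an event this rare changes their expectations by $o(1)$.

Let the intensities be good, and let $0=t_0<t_1<\dots<t_{2p+1}=n$ be integers with all gaps at least $3\ell$. We claim that
\begin{equation}\label{low}
\log Z_{0,n}\ge\sum_{i=1}^p(S_{t_{2i}}-S_{t_{2i-1}})+4p\Gamma
-\Big(\frac32+\delta\Big)\sum_{i=1}^{2p+1}\log(t_i-t_{i-1})-C(p+1)\Gamma^{2/3}.
\end{equation}
Choose integers $t_i'\in[t_i,t_i+\ell)$ for $1\le i\le2p$. Consider the word with the letter $0$ at the places $1,t_1',\dots,t_{2p}',n$ and with runs of $+,-,+,\dots,+$ between them. There are $\ell^{2p}\ge e^{4p\Gamma}$ different words of this kind. In each, bound the letters $0$ from below by \eqref{N} and the runs by Lemma~\ref{l1}(c). The $i$th run has at most $2(t_i-t_{i-1})$ letters. By \eqref{osc}, moving an endpoint changes the collected increment of $S$ by at most $\Gamma^{2/3}$. Summing over the words proves \eqref{low}. The bound is deterministic, so the $t_i$ may depend on the intensities.

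\medskip
\emph{Step 6. The lower bound in (iv).}
Take $n=\lceil\Gamma^3\rceil\ell$ and $K=(2+5\delta)\Gamma$. Consider the maximization which defines $U(K)$, but on the time interval $[3\ell,n-3\ell]$. Denote the maximum by $U$, and choose a maximizer with the least number $p$ of intervals.

Over each chosen interval $S$ rises by more than $K$, since otherwise the interval could be deleted. Between consecutive intervals it falls by more than $K$, since otherwise they could be merged. For good intensities, \eqref{osc} thus shows that the endpoints, together with $0$ and $n$, are at least $3\ell$ apart.

Apply \eqref{low} to these points. Since $\log n=(2+o(1))\Gamma$, the net cost of an interval is at most
$$
(3+2\delta)\log n-4\Gamma+C\Gamma^{2/3}=(2+4\delta+o(1))\Gamma\le K .
$$
The one remaining gap costs at most $4\Gamma$. So $\log Z_{0,n}\ge U-4\Gamma$ for good intensities. By \eqref{F} and \eqref{dam},
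$$
nF\ge(1+o(1))\,n\Phi(K)-O(\Gamma).
$$
Because $h\Gamma$ is bounded, $n\Phi(K)\ge c\Gamma^2$ and $\Phi(K)\ge(1-C\delta)\Phi(2\Gamma)$, with $C$ independent of $\delta$. Letting $\delta\downarrow0$ completes the proof of (iv).

\medskip
\emph{Step 7. The lower bound in (iii).}
Fix $h_1\in(h_0,1/3)$ and $g>2/(1-3h_1)$. Let $m=\lceil g\Gamma/(h_1s^2)\rceil$. For small $\eps$ we have $m\ge3\ell$ and $m\Delta\le g\Gamma$.

We use Cram\'er's moderate deviation theorem \cite{SS}: a sum of $m$ i.i.d.\ centred variables of unit variance exceeds $x\sqrt m$ with probability $\exp(-(1+o(1))x^2/2)$ if $x\to\infty$ and $x=o(\sqrt m)$. This is uniform over laws with a common bound on $\E e^{c|\zeta|}$ for a summand $\zeta$. Hence
$$
\PP\{S_m\ge g\Gamma\}\ge\PP\{S_m+m\Delta\ge2g\Gamma\}=\eps^{\,2gh_1+o(1)} .
$$

Put $B=3m\lceil\eps^{-2gh_1-\delta}\rceil$ and $n=pB$, with $p$ a fixed integer. Divide $[0,n]$ into $p$ intervals of length $B$. The middle third of each consists of $\lceil\eps^{-2gh_1-\delta}\rceil$ disjoint stretches of length $m$. So, outside an event of probability at most $p\exp(-\eps^{-\delta/2})$, each middle third contains a stretch over which $S$ rises by at least $g\Gamma$.

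Select one such stretch in each interval and apply \eqref{low} to their endpoints. We have $\log m=(2+o(1))\Gamma$. The other gaps are at most $2B$, and $\log(2B)=(2+2gh_1+\delta+o(1))\Gamma$. Therefore
$$
\frac{\log Z_{0,n}}{\Gamma}\ge p\Big[g+4-\Big(\frac32+\delta\Big)(4+2gh_1+\delta)\Big]-\Big(\frac32+\delta\Big)(2+2gh_1+\delta)-o(1).
$$
At $\delta=0$ the square bracket equals $g(1-3h_1)-2>0$. For any sufficiently small $\delta$ we can thus fix $p$ so that the right side exceeds $1$ for small $\eps$. Then $\E\log Z_{0,n}\ge1$, and \eqref{F} gives
$$
F\ge1/n=\eps^{\,2+2gh_1+\delta+o(1)}.
$$
Let $\delta\downarrow0$, then $g\downarrow2/(1-3h_1)$, and then $h_1\downarrow h_0$. This completes the proof.
\end{proof}

Some condition like \eqref{trans} is needed. By \eqref{F} and the continuity shown in Step 1, $\liminf F\ge F^\circ$. So if the reference process already converges more slowly than both of its half-lines, the loss does not tend to zero.

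\begin{corollary}\label{c1}
Consider $\eps$-perturbations of a reference process satisfying \eqref{trans}, with $s\ge c_0\eps$ and $h$ bounded. There is $c>0$ such that, for small $\eps$, every non-random time-independent sequence of weights satisfies $\beta[d]\le\beta-c\eps$.
\end{corollary}

\begin{proof}
Steps 2 and 4 show that $\beta=\beta_+-O(\eps^2)$. Also $\beta_-=\beta_++O(\eps^2)$. It therefore suffices to prove $\beta[d]\le\beta_--c\eps$.

If the ratios $d_{k\pm1}/d_k$ are unbounded, then $\inf_k\beta_k=-\infty$. Otherwise let $x_\pm\in(0,\infty)$ be subsequential limits of $d_{\pm n}^{1/n}$. Average $\beta_k$ over $L<\pm k\le n$ and use the inequality of arithmetic and geometric means. This gives
$$
\inf_k\beta_k(t)\le\widetilde V_\pm(t):=a_\pm(t)(1-x_\pm)+b_\pm(t)(1-1/x_\pm).
$$
So $\beta[d]\le\E\min(\zeta_+,\zeta_-)$, where $\zeta_\pm=\int_0^1\widetilde V_\pm\,dt$. Moreover
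$$
\E\zeta_\pm=\beta_\pm-\nu_\pm\Big(\frac{x_\pm}{z_\pm}+\frac{z_\pm}{x_\pm}-2\Big).
$$
Fix a small $\eta>0$. If $|x_\pm-z_\pm|\ge\eta$ for one of the signs, then $\beta[d]\le\beta_--c$. Otherwise $\zeta_+-\zeta_-$ has standard deviation at least $s-C\eta\eps\ge s/2$ and fourth central moment $O(\eps^4)$. Apply \eqref{hol} to its centred version and use $\E|\zeta|\ge\frac12\E|\zeta-\E\zeta|$. We get $\E|\zeta_+-\zeta_-|\ge c\eps$. The identity $2\min(\zeta_+,\zeta_-)=\zeta_++\zeta_--|\zeta_+-\zeta_-|$ finishes the proof.
\end{proof}

\section{Numerical examples}

Both examples concern the double-ended queue, and all values are derived from the formulas above. Passengers arrive with intensity $\lambda(t)$. Taxis arrive with intensity $\mu_+(t)$ if $X(t)>0$ and $\mu_-(t)$ otherwise. Thus $L=1$, $a_+=b_-=\lambda$, $b_+=\mu_+$ and $a_-=\mu_-$. For the weights $d_{\pm k}=z_\pm^k$, $k\ge0$, formula \eqref{lognorm} gives
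\begin{equation}\label{taxi}
\beta_k=
\begin{cases}
V_-,&k<0,\\
V_++\mu_+/z_+-\mu_-z_-,&k=0,\\
V_+,&k>0.
\end{cases}
\end{equation}

First we check \eqref{trans} for constant intensities $\mu_-<\lambda<\mu_+$. In this case $\beta_0=\beta_++\chi$, where $\chi=\sqrt{\lambda\mu_+}-\sqrt{\lambda\mu_-}>0$. Put $\beta_*=\min(\beta_+,\beta_-)$. Then
$$
\frac{d}{dt}\Big(e^{\beta_*t}\sum_kd_ku_k\Big)\le-\chi e^{\beta_*t}u_0 .
$$
For the initial states $1$ and $0$ this gives $\int_0^\infty e^{\beta_*t}u_0\,dt\le1/\chi$. Since $u_0(t)\ge cu_0(n)$ on $[n,n+1]$, condition \eqref{trans} follows.

The first example is the queue studied in \cite{SRZK}:
$$
\lambda(t)=2+\tfrac14\sin2\pi t,\qquad\mu_-(t)=1+\tfrac18\sin2\pi t,\qquad\mu_+(t)=4+\tfrac14\cos2\pi t .
$$
The rate guaranteed there is $0.09375$. Here $z_\pm=\sqrt2$, and the left half-line is the slower one, with $\beta_-=3-2\sqrt2$. For all $t$ we have $V_-(t)<0.2<V_+(t)$ and $\mu_+(t)>2\mu_-(t)$. So \eqref{taxi} gives $\beta\ge\beta_-$, and Theorem~\ref{t1} gives the reverse inequality. The exact rate is
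$$
\beta=3-2\sqrt2=0.1715\ldots
$$

In the second example $\mu_-=1$, $\mu_+=9$ and $\lambda(t)=4+\xi(t)$, where $\E\int_0^1\xi\,dt=0$. Then $\beta_+=\beta_-=1$, $V_\pm=1\mp\xi/2$ and $Y_1=-\int_0^1\xi\,dt$. The following three queues have the same mean intensities.
\begin{itemize}
\item If $\xi(t)=\eps\sin2\pi t$, then $\beta=1$ for all small $\eps$.
\item Let $\xi=\pm\eps$, with the sign chosen by a fair coin in each period. Then $\beta<1$ for every $\eps\in(0,4)$ by Theorem~\ref{t1}. This is a $2\eps$-perturbation with $s=\eps$, so
$$
\beta=1-(1+o(1))\frac{\eps^2}{4\log(1/\eps)},\qquad\eps\to0 .
$$
\item Let $\xi=\pm1$, with the coin tossed at $m$ equally spaced times per period. By the maximal form of Hoeffding's inequality this is a $Cm^{-1/2}$-perturbation, and $s^2=1/m$. So
$$
\beta=1-\frac{1+o(1)}{2m\log m},\qquad m\to\infty .
$$
\end{itemize}
To see the transition, keep $\xi=\pm\eps$ and take $\mu_-=1-h_0\eps^2$. Then $\beta_+=1$ and $h\to h_0$. Theorem~\ref{t2} gives the following values for small $\eps$.
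$$
\begin{array}{c|cccc}
h_0&1/7&1/5&1/4&>1/3\\ \hline
1-\beta&\eps^{3+o(1)}&\eps^{4+o(1)}&\eps^{6+o(1)}&0
\end{array}
$$

\section{Conclusion}

With i.i.d.\ periods, the exact rate of a stable $M_t/M_t/1$ queue depends only on its mean intensities. Joining two such queues at the origin destroys this property, even for arbitrarily weak noise. For weak noise under the transience condition, one further number, the variance $s^2$, determines the size of the loss. When $s$ is of the order of the noise, the loss vanishes once the two half-line rates differ by more than $(1/3+o(1))s^2$. No weights have to be guessed in order to apply these formulas.

Theorem~\ref{t2} is asymptotic, and it does not decide whether the loss is zero when $h\to1/3$. Reference processes which violate \eqref{trans}, dependent periods, and intensities which vary with the state far from the origin are outside its scope.

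\end{document}
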